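\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{AdaSVRG meets Lyapunov: A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdaSVRG minimizes an average of $n$ smooth convex functions to accuracy $O(\epsilon)$ with $O(n\log(1/\epsilon)+1/\epsilon)$ gradient evaluations, without being given the smoothness constant. The existing proof passes through the regret of AdaGrad, a quadratic inequality and a nonlinear recursion. We replace these steps by one Lyapunov function, a sum of two squares. It shows that an outer-loop of length $m$ divides the expected suboptimality by three, up to an additive $O(1/m)$. The fixed-size and multi-stage theorems of Dubois-Taine et al.\ then follow in a few lines each, with smaller constants, for the scalar, diagonal and full matrix variants. We also show that two conditions left implicit in the original analysis cannot be omitted.
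\end{abstract}

\section{Introduction}
Variance reduction methods such as SVRG \citep{jz} exploit the finite-sum form of an objective to converge faster than stochastic gradient descent. Their step-size has to be matched to the smoothness constant, which is seldom available. AdaGrad \citep{dhs,ms} sets its step-size from the gradients it observes, and adapts to smoothness automatically \citep{lyc}. \citet{dt} combined the two methods into AdaSVRG. They obtained an $O(1/K)$ error after $K\le n$ outer-loops of length $n$, and an $O(n\log(1/\epsilon)+1/\epsilon)$ complexity for a multi-stage variant whose inner-loops double in length, as in \citet{azy}.

Their analysis first bounds the regret of AdaGrad by a multiple of $(\sum_t\norm{g_t}^2)^{1/2}$, where the $g_t$ are the gradient estimates. It then moves an expectation under the square root and solves a quadratic inequality. The outcome is a recursion $\Delta_{k+1}\le a+\sqrt{a\Delta_k}$ for the expected suboptimality. A separate proposition solves this recursion by squaring, completing a square, summing and applying Jensen's inequality again. We show that this whole chain can be avoided.

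\subsection{Background and Contributions}
\textbf{A Lyapunov function in place of regret}: The route through regret and a quadratic inequality appears earlier in \citet{cb}. \citet{bk} follow it as well, and shorten the analysis by changing to a loopless algorithm. In Section~\ref{sec:main} we leave AdaSVRG unchanged and track the sum of two squared errors, one for the iterate and one for the preconditioner. A one-step calculation (Lemma~\ref{lem:step}) gives the inequality from which \citet{jz} analyze constant step-size SVRG. Their summation then gives a linear recursion (Lemma~\ref{lem:loop}), and both theorems follow.

Adding a squared gain error to a squared state error is a classical device in adaptive control \citep{parks}. Comparing AdaGrad with an ideal step-size that exists only in the proof is also a known idea. \citet{lnen} and \citet{rjs} use it for other variance reduction methods, which accumulate differences of gradients or iterates and cover accelerated or more general settings. Our contribution is to express this comparison by a single square, which cancels the error terms of AdaGrad as they arise.

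\medskip\noindent
\textbf{Diagonal and full matrix variants}: The usual regret analysis of these variants uses a concavity inequality for the trace of the matrix square root \citep[Lemma 8]{dhs}, or a follow-the-leader argument over matrices \citep{gks}. An eigenvalue estimate is then needed to return to $\sum_t\norm{g_t}^2$. In Appendix~\ref{app:general} we measure the preconditioner error in the Frobenius norm, after which one matrix identity suffices.

\medskip\noindent
\textbf{The hypotheses}: The original proof invokes a second-moment inequality that does not follow from the assumptions listed with the theorems. Our proof applies whenever this inequality holds, and we derive it from two explicit conditions. Proposition~\ref{prop:counter} shows that the original bounds are false if either condition is deleted.

\section{Problem setup}
\label{sec:setup}
Let $X\subset\R^d$ be convex and compact with diameter $D$, and let $f=\frac1n\sum_{i=1}^n f_i$ be convex. Each $f_i:\R^d\to\R$ is differentiable and $L$-smooth with $L=L_{\max}>0$, that is,
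\[
f_i(y)\le f_i(x)+\inner{\nabla f_i(x)}{y-x}+\tfrac L2\norm{y-x}^2\qquad\text{for all }x,y\in\R^d.
\]
Fix a minimizer $w^*$ of $f$ over $X$ and write $\Delta(x)=f(x)-f(w^*)$. Step-sizes lie in an arbitrary interval $[\eta_{\min},\eta_{\max}]\subset(0,\infty)$, and we set
\[
R=\frac{D^2}{2\eta_{\min}}+\eta_{\max},\qquad \rho=2R\sqrt L .
\]
This is the constant $\rho$ of \citet{dt}. For Algorithms~\ref{alg:fixed} and~\ref{alg:multi} below, their Theorems 1 and 2 assert, respectively,
\begin{align}
\E\Delta(\bar w_K)&\le\frac{(1+\sqrt5)\rho^2+\rho\sqrt{2\Delta(w_0)}}{K}&&\text{if }m=n\ge K,\label{eq:old1}\\
\E\Delta(\bar w^I)&\le(1+\sqrt5)\rho^2\epsilon&&\text{if }K\ge3.\label{eq:old2}
\end{align}

Both of their proofs use the second-moment inequality of SVRG: for a uniformly random index $i$,
\begin{equation}
\E_i\norm{\nabla f_i(x)-\nabla f_i(w)+\nabla f(w)}^2\le4L\big(\Delta(x)+\Delta(w)\big)\qquad\text{for all }x,w\in X.\label{eq:moment}
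\end{equation}
We prove it in Lemma~\ref{lem:helper} under the following conditions, which we assume from now on.
\begin{itemize}
\item[(C1)] $\nabla f(w^*)=0$, that is, $X$ contains a global minimizer of $f$.
\item[(C2)] Each $f_i$ lies above its tangent plane at $w^*$ on $\R^d$. This holds if $f_i$ is convex, but does not require it.
\end{itemize}
Taking $x=w=w^*$ shows that \eqref{eq:moment} implies (C1), and we use (C2) only to obtain \eqref{eq:moment}. Our results therefore hold for every problem satisfying \eqref{eq:moment}, which is the scope of the original proof.

The reliance of that proof on (C1) was noted by \citet{lnen} and \citet{rjs}, and \citet{bk} assume both (C1) and convex components. The original statements list neither condition and allow arbitrary smooth components. In that literal form they cannot be proved, as we show in Appendix~\ref{app:counter}.

\begin{proposition}
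\label{prop:counter}
If either (C1) or (C2) is deleted and all other assumptions are kept, then each of \eqref{eq:old1} and \eqref{eq:old2} fails on a one-dimensional quadratic problem.
\end{proposition}

\section{Adaptive SVRG through a Lyapunov function}
\label{sec:main}

\begin{algorithm}[ht]
\caption{AdaSVRG \citep{dt}}
\label{alg:fixed}
\begin{algorithmic}
\State \textbf{Input}: $w_0\in X$, number of outer-loops $K$, inner-loop length $m$
\For{$k=0,\dots,K-1$}
\State Compute $\nabla f(w_k)$, choose $\eta_k\in[\eta_{\min},\eta_{\max}]$, and set $x_1=w_k$, $A_0=0$
\For{$t=1,\dots,m$}
\State Draw $i_t$ uniformly from $\{1,\dots,n\}$, independently of the past
\State $g_t=\nabla f_{i_t}(x_t)-\nabla f_{i_t}(w_k)+\nabla f(w_k)$
\State $A_t=(A_{t-1}^2+\norm{g_t}^2)^{1/2}$
\State $x_{t+1}=\Pi_X(x_t-\eta_kA_t^{-1}g_t)$
\EndFor
\State $w_{k+1}=\frac1m\sum_{t=1}^mx_t$
\EndFor
\State \Return $\bar w_K=\frac1K\sum_{k=1}^Kw_k$
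\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Multi-stage AdaSVRG \citep{dt}}
\label{alg:multi}
\begin{algorithmic}
\State \textbf{Input}: $\bar w^0\in X$, number of outer-loops $K$, target $\epsilon\in(0,1)$
\For{$i=1,\dots,I=\lceil\log_2(1/\epsilon)\rceil$}
\State $\bar w^i=$ output of Algorithm~\ref{alg:fixed} on $(\bar w^{i-1},K,2^{i+1})$
\EndFor
\State \Return $\bar w^I$
\end{algorithmic}
\end{algorithm}

Here $\Pi_X$ is the Euclidean projection, and $\eta_k$ may depend on the past. If $A_t=0$, then $g_t=0$ and we take $x_{t+1}=x_t$. This section treats the scalar variant, and Appendix~\ref{app:general} treats the other two.

Within outer-loop $k$, define for $0\le t\le m$
\begin{equation}
\Phi_t=\frac{A_t}{2\eta_k}\norm{x_{t+1}-w^*}^2+\frac{(A_t-8LR)^2}{16L}.\label{eq:phi}
\end{equation}
One can think of $8LR$ as the constant preconditioner that we would use if $L$ were known. Since $A_0=0$, every outer-loop starts from the same value $\Phi_0=4LR^2=\rho^2$.

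\begin{lemma}[Single step]
\label{lem:step}
For every $1\le t\le m$ and every outcome of the sampling,
\[
\Phi_t\le\Phi_{t-1}-\inner{g_t}{x_t-w^*}+\frac{\norm{g_t}^2}{16L}.
\]
\end{lemma}

The proof (Appendix~\ref{app:step}) is a cancellation. Beyond the linear term, a step adds at most $R(A_t-A_{t-1})$ to the first square in \eqref{eq:phi}, and the cross term of the second square subtracts exactly this amount. The result is the inequality that $8L\norm{x_{t+1}-w^*}^2$ satisfies along SVRG with step-size $1/(8L)$. AdaGrad plays no further part, and the standard SVRG argument gives the next lemma (Appendix~\ref{app:loop}).

\begin{lemma}[Single outer-loop]
\label{lem:loop}
Conditionally on the history up to and including the choice of $\eta_k$,
\[
\E\Delta(w_{k+1})\le\frac13\Delta(w_k)+\frac{4\rho^2}{3m}.
\]
\end{lemma}

For a fixed inner-loop length, it remains to sum a geometric series (Appendix~\ref{app:fixed}).

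\begin{theorem}[Fixed-size inner-loop]
\label{thm:fixed}
For all $m,K\ge1$, Algorithm~\ref{alg:fixed} satisfies
\[
\E\Delta(w_K)\le\frac{2\rho^2}{m}+\frac{\Delta(w_0)}{3^K},\qquad
\E\Delta(\bar w_K)\le\frac{2\rho^2}{m}+\frac{\Delta(w_0)}{2K}.
\]
In particular, if $m=n\ge K$, then
\[
\E\Delta(\bar w_K)\le\frac{2\rho^2+\frac12\rho\sqrt{\Delta(w_0)}}{K}.
\]
\end{theorem}

The last bound implies \eqref{eq:old1}. The first shows in addition that the final snapshot reaches the level $O(1/m)$ after $O(\log m)$ outer-loops. Doubling $m$ halves this level, which gives the multi-stage result (Appendix~\ref{app:multi}).

\begin{theorem}[Multi-stage AdaSVRG]
\label{thm:multi}
For every $K\ge1$, Algorithm~\ref{alg:multi} uses at most $K(nI+16/\epsilon)$ gradient evaluations and satisfies $\E\Delta(\bar w^I)\le2\rho^2\epsilon$.
\end{theorem}

This implies \eqref{eq:old2}, with complexity $O(n\log(1/\epsilon)+1/\epsilon)$ for fixed $K$. It also removes the restriction $K\ge3$, so one outer-loop per stage is enough.

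\section{Discussion}
With the Lyapunov function \eqref{eq:phi}, analyzing AdaSVRG takes one more square than analyzing SVRG with a known smoothness constant. The sum of Lemma~\ref{lem:step} over $t$ gives a bound that could also be extracted from the regret of AdaGrad by Young's inequality. Proving the one-step form directly means that the regret bound never has to be established, and that no expectation is taken of the square root of a sum. Lemma~\ref{lem:step} holds for arbitrary vectors $g_t$, so it can be paired with other gradient estimators. Like the original analysis, it needs a bounded feasible set.

\begin{thebibliography}{99}

\bibitem[Allen-Zhu and Yuan(2016)]{azy}
Allen-Zhu, Z. and Yuan, Y. (2016). Improved SVRG for non-strongly-convex or sum-of-non-convex objectives. In \emph{International Conference on Machine Learning}, pages 1080--1089.

\bibitem[Batardi\`ere and Kwon(2023)]{bk}
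Batardi\`ere, B. and Kwon, J. (2023). Finite-sum optimization: Adaptivity to smoothness and loopless variance reduction. arXiv:2307.12615.

\bibitem[Cutkosky and Busa-Fekete(2018)]{cb}
Cutkosky, A. and Busa-Fekete, R. (2018). Distributed stochastic optimization via adaptive SGD. In \emph{Advances in Neural Information Processing Systems}. arXiv:1802.05811.

\bibitem[Dubois-Taine et~al.(2021)]{dt}
Dubois-Taine, B., Vaswani, S., Babanezhad, R., Schmidt, M., and Lacoste-Julien, S. (2021). SVRG meets AdaGrad: Painless variance reduction. arXiv:2102.09645. Journal version in \emph{Machine Learning} (2022). Our numbering and comments refer to the arXiv text.

\bibitem[Duchi et~al.(2011)]{dhs}
Duchi, J., Hazan, E., and Singer, Y. (2011). Adaptive subgradient methods for online learning and stochastic optimization. \emph{Journal of Machine Learning Research}, 12:2121--2159.

\bibitem[Gupta et~al.(2017)]{gks}
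Gupta, V., Koren, T., and Singer, Y. (2017). A unified approach to adaptive regularization in online and stochastic optimization. arXiv:1706.06569.

\bibitem[Johnson and Zhang(2013)]{jz}
Johnson, R. and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. In \emph{Advances in Neural Information Processing Systems}, pages 315--323.

\bibitem[Levy et~al.(2018)]{lyc}
Levy, K.~Y., Yurtsever, A., and Cevher, V. (2018). Online adaptive methods, universality and acceleration. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Liu et~al.(2022)]{lnen}
Liu, Z., Nguyen, T.~D., Ene, A., and Nguyen, H.~L. (2022). Adaptive accelerated (extra-)gradient methods with variance reduction. arXiv:2201.12302.

\bibitem[McMahan and Streeter(2010)]{ms}
McMahan, H.~B. and Streeter, M. (2010). Adaptive bound optimization for online convex optimization. In \emph{Conference on Learning Theory}.

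\bibitem[Parks(1966)]{parks}
Parks, P.~C. (1966). Liapunov redesign of model reference adaptive control systems. \emph{IEEE Transactions on Automatic Control}, 11(3):362--367.

\bibitem[Rodomanov et~al.(2024)]{rjs}
Rodomanov, A., Jiang, X., and Stich, S. (2024). Universality of AdaGrad stepsizes for stochastic optimization: Inexact oracle, acceleration and variance reduction. arXiv:2406.06398.

\end{thebibliography}

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary material}\end{center}

\section*{Organization of the Appendix}
Appendices~\ref{app:step}--\ref{app:helper} contain the complete proof for the scalar variant. Appendix~\ref{app:general} extends it to the diagonal and full matrix variants. Appendix~\ref{app:counter} gives the counter-examples, which the convergence proof does not use.

\section{Proof of Lemma~\ref{lem:step}}
\label{app:step}
\begin{proof}
If $A_t=0$, then $g_t=0$ and $\Phi_t=\Phi_{t-1}$. Otherwise write $\eta=\eta_k$, $z=x_t-w^*$ and $H=A_t-A_{t-1}\ge0$, so that $\norm{g_t}^2=A_t^2-A_{t-1}^2\le2A_tH$. Projection does not increase the distance to $w^*$, and $\norm z\le D$. Hence
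\begin{align*}
\frac{A_t}{2\eta}\norm{x_{t+1}-w^*}^2-\frac{A_{t-1}}{2\eta}\norm z^2
&\le-\inner{g_t}{z}+\frac{H}{2\eta}\norm z^2+\frac{\eta\norm{g_t}^2}{2A_t}
\le-\inner{g_t}{z}+RH,\\
\frac{(A_t-8LR)^2-(A_{t-1}-8LR)^2}{16L}&=\frac{\norm{g_t}^2}{16L}-RH.
\end{align*}
Add the two lines.
\end{proof}

\section{Proof of Lemma~\ref{lem:loop}}
\label{app:loop}
\begin{proof}
Given the past, $g_t$ has mean $\nabla f(x_t)$, and $\inner{\nabla f(x_t)}{x_t-w^*}\ge\Delta(x_t)$ by convexity. Lemma~\ref{lem:step} and \eqref{eq:moment} therefore give
\[
\E\Phi_t\le\E\Phi_{t-1}-\tfrac34\E\Delta(x_t)+\tfrac14\Delta(w_k).
\]
Sum over $t$, and use $\Phi_0=\rho^2$, $\Phi_m\ge0$ and the convexity of $f$:
\[
\tfrac34m\,\E\Delta(w_{k+1})\le\tfrac34\sum_{t=1}^m\E\Delta(x_t)\le\rho^2+\tfrac14m\,\Delta(w_k).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:fixed}}
\label{app:fixed}
\begin{proof}
Iterating Lemma~\ref{lem:loop} gives $\E\Delta(w_k)\le3^{-k}\Delta(w_0)+2\rho^2/m$. Averaging over $k=1,\dots,K$ gives the second bound, by convexity and $\sum_{k\ge1}3^{-k}=\frac12$. The third follows because $\Delta(w_0)\le\rho\sqrt{\Delta(w_0)}$ by Lemma~\ref{lem:helper}.
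\end{proof}

\section{Proof of Theorem~\ref{thm:multi}}
\label{app:multi}
\begin{proof}
We show by induction that $\E\Delta(\bar w^i)\le e_i:=2\rho^2/2^i$. Lemma~\ref{lem:helper} gives the case $i=0$. In stage $i$, Lemma~\ref{lem:loop} reads $\E\Delta(w_{k+1})\le\frac13(\E\Delta(w_k)+e_i)$. The stage starts with expected suboptimality at most $e_{i-1}=2e_i$. So every later snapshot has expected suboptimality at most $e_i$, and by convexity so does their average $\bar w^i$. Finally, $e_I\le2\rho^2\epsilon$, and the number of gradient evaluations is $K\sum_{i=1}^I(n+2\cdot2^{i+1})\le K(nI+16/\epsilon)$.
\end{proof}

\section{Helper Lemma}
\label{app:helper}
Both facts below are standard. The argument for \eqref{eq:moment} is that of \citet{jz}.

\begin{lemma}
\label{lem:helper}
We have $\Delta\le\rho^2$ on $X$, and \eqref{eq:moment} holds.
\end{lemma}
\begin{proof}
Smoothness and (C1) give $\Delta\le LD^2/2$ on $X$, while $R\ge\sqrt2D$ gives $\rho^2\ge8LD^2$.

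Let $h_i(x)=f_i(x)-f_i(w^*)-\inner{\nabla f_i(w^*)}{x-w^*}$, so that $\E_ih_i=\Delta$ by (C1). By (C2) and smoothness,
\[
0\le h_i\big(x-\tfrac1L\nabla h_i(x)\big)\le h_i(x)-\tfrac1{2L}\norm{\nabla h_i(x)}^2,
\]
and hence $\E_i\norm{\nabla h_i(x)}^2\le2L\Delta(x)$. The vector in \eqref{eq:moment} equals $\nabla h_i(x)-(\nabla h_i(w)-\E_i\nabla h_i(w))$. Now use $\norm{u-v}^2\le2\norm u^2+2\norm v^2$ and the fact that centering does not increase a second moment.
\end{proof}

\section{Diagonal and full matrix variants}
\label{app:general}
These variants fix $\delta>0$ and use the positive definite matrices
\[
A_0=\sqrt\delta\,I_d,\qquad A_t=(A_{t-1}^2+M_t)^{1/2},
\]
where $M_t=\diag(g_tg_t^\top)$ in the diagonal variant and $M_t=g_tg_t^\top$ in the full matrix variant. The projection at step $t$ is taken in the norm $\norm z_{A_t}=(z^\top A_tz)^{1/2}$. Put
\[
\rho'=\sqrt d\,\rho,\qquad C=4dLR^2+R\sqrt\delta=(\rho')^2+\tfrac12\rho'\sqrt{\delta/(dL)}.
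\]

\begin{theorem}[Diagonal and full matrix AdaSVRG]
For both variants, Lemma~\ref{lem:loop} and Theorems~\ref{thm:fixed} and~\ref{thm:multi} hold with $C$ in place of $\rho^2$.
\end{theorem}

The leading constant is thus $2C=2(\rho')^2+\rho'\sqrt{\delta/(dL)}$. The corresponding constant of \citet{dt} is $(1+\sqrt5)(\rho')^2+c\rho'\sqrt{d\delta/L}$, with $c=2$ in the fixed-size theorem and $c=1$ in the multi-stage theorem. Their bounds for these variants follow.

\begin{proof}
With $\lambda=\sqrt\delta+8LR$, replace \eqref{eq:phi} by
\[
\Phi_t=\frac1{2\eta_k}\norm{x_{t+1}-w^*}_{A_t}^2+\frac R{2\lambda}\norm{A_t-\lambda I_d}_F^2\ \ge0.
\]
Since $R/(2\lambda)\le1/(16L)$, we have $\Phi_0\le R\sqrt\delta+d(8LR)^2/(16L)=C$. Also $\rho^2\le C$. So Appendices~\ref{app:loop}--\ref{app:multi} apply once Lemma~\ref{lem:step} is verified for this $\Phi_t$.

Write $A=A_t$, $B=A_{t-1}$, $H=A-B$, $\eta=\eta_k$ and $z=x_t-w^*$. We use the identity
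\[
M_t=A^2-B^2=AH+HB.
\]
If $Hv=\theta v$ with $v\ne0$, it gives $0\le v^\top M_tv=\theta\,v^\top(A+B)v$. Thus $H\succeq0$, and $z^\top Hz\le D^2\Tr H$. Substituting $B=A-H$, it also gives
\[
g_t^\top A^{-1}g_t=\Tr(A^{-1}M_t)=2\Tr H-\Tr(HA^{-1}H)\le2\Tr H.
\]
(In the diagonal variant, the first equality holds because $A$ is diagonal.) As in Appendix~\ref{app:step}, the first term of $\Phi$ therefore increases by at most
\[
-\inner{g_t}{z}+\frac{z^\top Hz}{2\eta}+\frac\eta2\,g_t^\top A^{-1}g_t\le-\inner{g_t}{z}+R\Tr H.
\]
The second term increases by $\frac R{2\lambda}\Tr M_t-R\Tr H\le\frac{\norm{g_t}^2}{16L}-R\Tr H$. Add the two bounds.
\end{proof}

\section{Counter-examples without (C1) or (C2)}
\label{app:counter}
We prove Proposition~\ref{prop:counter}. Both examples use the scalar variant on $X=[0,D]$, with $w^*=0$, initial point $1$ and $\eta_{\min}=\eta_{\max}=1$. The iterates are nonnegative and $x_1=w_k$, so $w_{k+1}\ge w_k/m>0$.

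\begin{proof}[Without (C1)]
Let $D=1$ and $f_i(x)=ax+x^2/2$ for all $i$, where $a>0$. Then (C2) holds, $L=1$ and $\rho=3$. For fixed $n$, $K$ and $\epsilon$, the output of either algorithm is at least some $c>0$ that does not depend on $a$. Its suboptimality is at least $ca$, whereas the right sides of \eqref{eq:old1} and \eqref{eq:old2} are $O(\sqrt a)$ as $a\to\infty$.
\end{proof}

\begin{proof}[Without (C2)]
Let $n$ be a large power of two, $\mu=n^{-2/3}$ and $D=\ln^2n$. Half of the components are $(\mu+1)x^2/2$ and the others are $(\mu-1)x^2/2$. Then $f(x)=\mu x^2/2$, (C1) holds, and each $f_i'$ is Lipschitz with constant $L=1+\mu$. Take $m=K=n$ in Algorithm~\ref{alg:fixed}. In Algorithm~\ref{alg:multi} take $K=3$ and $\epsilon=2/n$, so that the last stage has $m=n$. The right sides of \eqref{eq:old1} and \eqref{eq:old2} are then $O(n^{-1}\ln^8n)$.

We claim that, for large $n$, an outer-loop of length $n$ started at any $w\in(0,\frac1{10}]$ produces a snapshot with mean at least $\frac1{10}$. Given the claim, $\E[w_k+w_{k+1}]\ge\frac1{10}$ for every outer-loop of length $n$. Pairing consecutive snapshots, the output of either algorithm has mean at least $\lfloor K/2\rfloor/(10K)\ge\frac1{30}$. By Jensen's inequality its expected suboptimality is at least $n^{-2/3}/1800$, which violates both bounds for large $n$.

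It remains to prove the claim. We have $g_t=\mu x_t+s_t(x_t-w)$ with independent uniform signs $s_t$. Thus $g_1=\mu w$ and $x_2=0$. Condition on $s_2=1$, an event of probability $\frac12$. Then $x_3=(1+\mu^2)^{-1/2}$, and $A_3\ge|g_3|\ge\frac12$ for large $n$. Put $u_t=g_t/A_t$. Since $|g_t|\le2D$ and $u_t^2=1-A_{t-1}^2/A_t^2\le\min\{1,\ln(A_t^2/A_{t-1}^2)\}$ for $t\ge3$,
\begin{equation}
\sum_{t=3}^nu_t^2\le1+\ln\frac{A_n^2}{A_3^2}\le1+\ln(16nD^2)=o(D).\label{eq:qv}
\end{equation}

Let $q(x)=x-2w-x^2/D$ and $\psi=\max\{q,0\}$. On $X$ we have $\psi(x)\le x$ and $|q'(x)|\le1$. As $\psi$ vanishes outside $(2w,D)$, projection onto $X$ does not change its value, so $\psi(x_{t+1})=\psi(x_t-u_t)$. Writing $\E_t$ for the expectation over $s_t$, we show for $t\ge3$ that
\begin{equation}
\E_t\psi(x_{t+1})\ge\psi(x_t)-\mu^2D-\tfrac2D\,\E_tu_t^2.\label{eq:drift}
\end{equation}
This is clear if $\psi(x_t)=0$. Otherwise $x_t>2w$, and $g_t$ takes the values $a=x_t-w+\mu x_t$ and $-b$, where $b=x_t-w-\mu x_t>0$. Let $\alpha$ and $-\beta$ be the corresponding values of $u_t$. For $g>0$, the function $g/(A_{t-1}^2+g^2)^{1/2}$ increases while its ratio to $g$ decreases. Hence $1\le\alpha/\beta\le a/b$, and
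\[
\frac{|\E_tu_t|}{\E_t|u_t|}=\frac{\alpha-\beta}{\alpha+\beta}\le\frac{a-b}{a+b}=\frac{\mu x_t}{x_t-w}\le2\mu.
\]
Therefore $|\E_tu_t|\le2\mu\,\E_t|u_t|\le\mu^2D+\E_tu_t^2/D$. Together with
\[
\psi(x_{t+1})\ge q(x_t-u_t)=\psi(x_t)-q'(x_t)u_t-u_t^2/D,
\]
this proves \eqref{eq:drift}.

Sum \eqref{eq:drift}, and use \eqref{eq:qv} and $n\mu^2D\to0$. Uniformly in $w$ and in $3\le t\le n$,
\[
\E[x_t\mid s_2=1]\ge\E[\psi(x_t)\mid s_2=1]\ge q(x_3)-o(1)\ge\tfrac45-o(1).
\]
All iterates are nonnegative, so the next snapshot has mean at least $\frac25-o(1)\ge\frac1{10}$.
\end{proof}

\end{document}
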